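# Convex Q-Learning with a Non-Smooth Value Function: Geometric Convergence for Analytic Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The value function of a smooth nonlinear control problem may have corners. When it does, polynomials approximate it no faster than a power of their degree. This paper shows that the linear programming approach to Q-learning can avoid this limit.

The setting is deterministic total cost control in discrete time. The dynamics and cost are real analytic, the input is unconstrained, and the equilibrium is stabilizable. The cost dominates a positive definite quadratic, and the optimal cost is finite. The Q-function is defined on blocks of $\ell$ inputs. There are three conclusions:

(i) Suppose that the system is controllable in $\ell$ steps and satisfies a twist condition. Then, on any bounded region, the linear program has a solution whose Q-function is $C^\infty$ and whose greedy inputs are exactly the optimal ones. Without these two conditions the same holds once $\ell$ is large enough for the region.

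(ii) For such $\ell$, a convex program over polynomials of degree $2r$, built from polynomially many well-spread transitions, recovers the value function with error exponentially small in $r$. The bound is uniform, corners included. The greedy policy of a central near-optimal solution is exponentially stabilizing, and its relative excess cost is also exponentially small. No realizability assumption is used.

(iii) In the presence of a corner, the usual linear objective cannot attain this rate. In general the block length cannot be taken below the controllability index.

## 1 Introduction

Consider the deterministic model

$$x(k+1)=F(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^m,$$

with an equilibrium at the origin. For a non-negative cost function $c$, the value function and Q-function are

$$J^\star(x)=\inf_{\boldsymbol u}\sum_{k=0}^\infty c(x(k),u(k)),\quad x(0)=x,\qquad\quad Q^\star(x,u)=c(x,u)+J^\star(F(x,u)).$$

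We ask how accurately $J^\star$ and an optimal feedback law can be obtained from a convex program with few variables, given only observed transitions.

**Background.** Mehta and Meyn [18] base convex Q-learning on the following *dynamic programming linear program* (DPLP), in which $\mu$ is a positive measure:

$$\max_{J,Q}\ \langle\mu,J\rangle\quad\text{s.t.}\quad J(x)\le Q(x,u)\le c(x,u)+J(F(x,u)),\quad J\text{ continuous},\ J(0)=0.\tag{1}$$

Their algorithms converge to the solution of a relaxation of (1). They show that the relaxation is exact for finite models when the function class contains $(J^\star,Q^\star)$. For a nonlinear system and a general-purpose basis, this leaves two questions. Does the convex program produce a good policy? Can it be more accurate than methods that fit the Bellman equation?

The standard error analysis compares the solution with the best approximation of $J^\star$ in the function class [7]. But $J^\star$ typically has a corner wherever two optimal trajectories leave the same state. This occurs even for the pendulum [10]. The best polynomial approximation then converges slowly.

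The starting point here is that (1) does not determine $Q$. The pair $(J^\star,Q)$ is optimal whenever

$$J^\star(x)\le Q(x,u)\le Q^\star(x,u).\tag{2}$$

Both bounds in (2) may be non-smooth. We show that there is nevertheless a smooth function between them. The corners of $J^\star$ are then created entirely by the minimization over $u$, so the basis does not have to represent them.

**Contributions.** The results assume analytic data, as made precise in (A1) below. The input in (1) is replaced by a block of $\ell$ inputs.

(i) Theorem 2.2 constructs a smooth solution of (2) whose minimizers are exactly the optimal blocks. Under controllability and a twist condition, $\ell$ can be the controllability index, however large the region. Otherwise $\ell$ depends on the region.

(ii) Theorem 2.4 is the main result. The objective $\langle\mu,J\rangle$ is replaced by $\langle\mu,\min_uQ\rangle$, which is concave. With a polynomial basis and sufficiently dense data, the error in value and the excess cost of the resulting feedback law both vanish geometrically in the degree. For a fixed problem, accuracy $\varepsilon$ requires a number of parameters and observations that is polynomial in $\log(1/\varepsilon)$.

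(iii) Proposition 2.5 shows that if $J^\star$ has a corner, any polynomial estimate of it needs a number of parameters that is at least a power of $1/\varepsilon$. A similar bound holds for the Q-function. Section 3 shows that blocks shorter than the controllability index can fail in the same way.

**Literature review.** The linear programming approach goes back to Manne [16]. For convex Q-learning and related data-driven programs, much of the theory concerns boundedness of the program and convergence of algorithms [14, 15, 17]. Bounds on policy performance are listed as an important gap in [15]. Multi-step Bellman inequalities appear in [23].

Polynomial versions of the linear program were developed in [12]. For discounted problems in continuous time, the rate $O(1/\log\log r)$ is proved in [11]. It is improved in [21] to $O(1/\log r)$, and to an algebraic rate under further assumptions. The kernel method of [4] is shown to be tight when the value function is smooth. These works use the linear objective in a different setting, so the rates are not directly comparable with ours. We know of no earlier geometric rate for such programs that holds uniformly across the corners of $J^\star$.

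Several ideas in the proofs are borrowed. Weak KAM theory shows that subsolutions of a Hamilton–Jacobi equation can be smoother than its solutions [3, 8]. Those subsolutions are tight on the Aubry set, which here is the equilibrium alone, whereas ours must reproduce $J^\star$ on the whole region. Proposition 2.1 is a discrete-time relative of the regularity theory in [6], and analyticity near the equilibrium goes back to [1]. Gluing local sums of squares and enforcing the resulting identity at sample points is the method of [19]; geometric rates for static optimization are found in [2]. Polynomial cutoffs [20], norming sets [5] and relaxed Bellman inequalities [13] are established tools.

Section 2 contains the results, Section 3 an example, and Section 4 conclusions. The proofs are in the appendices.

## 2 Convex Q-Learning with a Smooth Target

### 2.1 Regular states

The following is assumed throughout.

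> **(A1)** $F$ and $c$ are real analytic on $\mathbb R^n\times\mathbb R^m$ and vanish at the origin. There is $\delta>0$ with $c(x,u)\ge\delta(|x|^2+|u|^2)$. The linearization of $F$ at the origin is stabilizable, and $J^\star$ is everywhere finite.

Then $J^\star$ is continuous and optimal inputs exist (Lemma A.1).

Fix $\ell\ge1$. For a block $v=(u(0),\dots,u(\ell-1))$ and $z=(x,v)$, write

$$F_\ell(z)=x(\ell),\qquad c_\ell(z)=\sum_{k<\ell}c(x(k),u(k)),\qquad x(0)=x.$$

The block Q-function is $Q^\star_\ell=c_\ell+J^\star\circ F_\ell$, and its advantage function is $A_\ell(z)=Q_\ell^\star(z)-J^\star(x)\ge0$. We have $c_\ell(z)\ge\delta|z|^2$, and by telescoping,

$$A_\ell(z)=\sum_{k<\ell}A_1(x(k),u(k)).\tag{3}$$

A state $x$ is called *regular* if $Q^\star(x,\cdot)$ has a unique minimizer $u$, the function $J^\star$ is analytic near $F(x,u)$, and $\nabla_u^2Q^\star(x,u)>0$.

A *box* is a product of compact intervals with the origin in its interior. Let $\mathsf X_0$ be any box of initial conditions. Choose boxes $\mathsf X\subset\mathbb R^n$ and $\mathsf V\subset\mathbb R^{\ell m}$ so that every optimal trajectory from $\mathsf X_0$ satisfies

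$$(x(k),u(k),\dots,u(k+\ell-1))\in\mathsf Z:=\mathsf X\times\mathsf V,\qquad k\ge0.\tag{4}$$

Whatever the value of $\ell$, it suffices that each contain the ball of radius $(\max_{\mathsf X_0}J^\star/\delta)^{1/2}$ about the origin. Let $\mathsf Y$ be a box containing $\mathsf X\cup F_\ell(\mathsf Z)$.

The main results require the following property of the block length.

> **(R)** On every optimal trajectory that starts in $\mathsf X$, the state $x(k)$ is regular for all $k\ge\ell$.

The initial state need not be regular. Property (R) follows from two conditions that do not involve $J^\star$.

> **(A2)** *Controllability.* The matrix $\partial_vF_\ell(x,v)$ has rank $n$ for all $(x,v)$.
>
> **(A3)** *Twist.* Let $\Psi_x(u,p)=\nabla c(x,u)+\partial F(x,u)^{\mathsf T}p$, with derivatives taken in $(x,u)$. For each $x,\xi\in\mathbb R^n$, the equation $\Psi_x(u,p)=(\xi,0)$ has at most one solution $(u,p)$, and the Jacobian of $\Psi_x$ is nonsingular there.

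Condition (A3) says that the equations of the minimum principle have at most one solution forward in time, and that it is non-degenerate.

**Proposition 2.1.** *Suppose that (A1) holds.*

*(i) For each box $\mathsf X$, property (R) holds for all sufficiently large $\ell$.*

*(ii) If (A2) and (A3) hold, then (R) holds with the value of $\ell$ in (A2), for every box $\mathsf X$.*

Part (i) merely waits until the state is near the equilibrium. Part (ii) is the substantial statement: after $\ell$ steps an optimal trajectory avoids the singularities of $J^\star$, however far it still has to travel.

Here are two families of examples. In both, $c(x,u)=q(x)+\rho(u)$ with $\nabla^2\rho>0$, and $q$ need not be convex.

- Let $F(x,u)=f(x)+Gu$ with $\partial f$ everywhere invertible. The first equation in (A3) determines $p$, and the second then determines $u$. Hence (A3) holds. If $G$ has rank $n$, then (A2) holds with $\ell=1$.

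- Let $x(k)=(y(k),\dots,y(k+\ell-1))$ with $y(k)\in\mathbb R^m$, and
$$y(k+\ell)=f(x(k))+G(y(k+1),\dots,y(k+\ell-1))\,u(k),\tag{5}$$
where $G$ and $\partial f/\partial y(k)$ are everywhere invertible. The equations in (A3) are triangular: they determine the last block of $p$, then $u$, and then the rest of $p$. The matrix in (A2) is block triangular with diagonal blocks $G$. Hence both conditions hold. The Euler and Verlet discretizations of the pendulum have this form, with $\ell=2$.

### 2.2 The linear program has a smooth solution

For a function $Q$ on $\mathsf Z$, write $\underline Q(x)=\min_{v\in\mathsf V}Q(x,v)$.

**Theorem 2.2.** *Under (A1) and (R) there is a $C^\infty$ function $J^\circ$, with $J^\circ(0)=0$ and $J^\circ\le J^\star$ on $\mathsf Y$, such that $Q^\circ=c_\ell+J^\circ\circ F_\ell$ satisfies*

$$J^\star(x)+\tfrac12A_\ell(z)\le Q^\circ(z)\le Q_\ell^\star(z),\qquad z\in\mathsf Z.\tag{6}$$

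*Consequently $\underline Q^\circ=J^\star$ on $\mathsf X_0$, and for $x\in\mathsf X_0$ the minimizers of $Q^\circ(x,\cdot)$ over $\mathsf V$ are exactly the optimal blocks.*

The smooth pair $(J^\circ,Q^\circ)$ is feasible for the block version of (1) on $\mathsf Z$. It need not maximize $\langle\mu,J\rangle$. It does maximize $\langle\mu,\underline Q\rangle$, for every $\mu$ supported on $\mathsf X_0$. This is the reason for changing the objective.

We use the following function class of *order* $r$. Let $\psi(z)$ be the vector of monomials of degrees $1,\dots,r$. The parameter $\theta\in\mathbb R^d$ consists of a symmetric matrix $M\ge0$ and a polynomial $J^\theta(x)$ of degree at most $2r$ with no constant or linear term. Define

$$Q^\theta(z)=J^\theta(x)+\psi(z)^{\mathsf T}M\psi(z),\qquad \mathcal D^\theta=c_\ell+J^\theta\circ F_\ell-Q^\theta.$$

The inequality $Q^\theta\ge J^\theta$ holds by construction, and $\mathcal D^\theta$ is the temporal difference of [18]. Smoothness of $Q^\circ$ alone would not give a geometric rate, so a finer statement is needed.

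**Proposition 2.3.** *Under (A1) and (R) there are $a,C>0$ such that, for all large $r$, some parameter $\theta^\circ$ of order $r$ satisfies $|J^{\theta^\circ}|\le C$ on $\mathsf Y$ and*

$$|\mathcal D^{\theta^\circ}(z)|\le e^{-ar},\qquad Q^{\theta^\circ}(z)\ge J^\star(x)+\tfrac12A_\ell(z)-e^{-ar},\qquad z\in\mathsf Z.$$

### 2.3 Convex Q-learning

The data are triples $(z_k,c_\ell(z_k),F_\ell(z_k))$ with $z_k\in\mathsf Z$, $1\le k\le N$. They may be windows of a single trajectory, generated by any input. Exploration enters only through the fill distance

$$h=\max_{z\in\mathsf Z}\min_k|z-z_k|.$$

Let $\mu$ be the uniform distribution on $\mathsf X_0$.

> **Convex Q-learning with concave objective.** Fix an order $r$ and a tolerance $\tau>0$.
>
> 1. Let $\Theta$ be the set of $\theta$ for which $M\ge0$, $|\mathcal D^\theta(z_k)|\le\tau$ for all $k$, and the coefficients of $J^\theta$ in the tensor Chebyshev basis of $\mathsf Y$ are at most $r$ in magnitude.
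> 2. Let $\Theta^*$ be the set of $\theta\in\Theta$ whose objective value is within $\tau^{1/4}$ of
> $$\max_{\theta\in\Theta}\ \langle\mu,\underline Q^\theta\rangle.\tag{7}$$
> 3. Let $\hat\theta$ be the centroid of $\Theta^*$. Let $\hat\phi(x)$ be the first input of any block that minimizes $Q^{\hat\theta}(x,\cdot)$ over $\mathsf V$.

The set $\Theta$ is defined by finitely many linear inequalities and one linear matrix inequality. The objective is concave, because $\underline Q^\theta(x)$ is a minimum of linear functions of $\theta$. No model is used.

Step 3 guards against ties: a function can satisfy (2) and also attain its minimum at a poor input. The only property of the centroid that we use is the Minkowski–Radon inclusion [9],

$$\hat\theta+d^{-1}(\hat\theta-\theta)\in\Theta^*\qquad\text{for all }\theta\in\Theta^*.\tag{8}$$

**Theorem 2.4.** *Suppose that (A1) and (R) hold. There are positive constants $a,\kappa,r_0$, depending only on $F$, $c$, $\ell$ and the boxes, with the following property. Suppose*

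$$r\ge r_0,\qquad h\le ar^{-2},\qquad e^{-ar}\le\tau\le r^{-\kappa},$$

*and put $\varepsilon=\tau^{1/(13(n+1))}$. Then:*

*(i) $\Theta^*$ is non-empty, convex and compact, and every $\theta\in\Theta^*$ satisfies*

$$\max_{x\in\mathsf X_0}|\underline Q^\theta(x)-J^\star(x)|\le\varepsilon.$$

*(ii) The state feedback $\hat\phi$ satisfies*

$$\frac{c(x,\hat\phi(x))}{1+\varepsilon}+J^\star(F(x,\hat\phi(x)))\le J^\star(x),\qquad x\in\mathsf X_0.\tag{9}$$

*Hence every sub-level set of $J^\star$ contained in $\mathsf X_0$ is invariant for the closed loop. From each $x$ in such a set the state converges to zero exponentially, and the total cost is at most $(1+\varepsilon)J^\star(x)$.*

The choice $\tau=e^{-ar}$ gives geometric convergence. Accuracy $\varepsilon$ is then reached with $r=O(\log(1/\varepsilon))$. Both $d$ and the number of evenly spread observations required are $O(r^{2(n+\ell m)})$. If $a$ is unknown, the choice $\tau=\exp(-r/\log r)$ is admissible for all large $r$.

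An analytic model could itself be fitted from such data at a geometric rate. That would leave a non-convex control problem to solve. Theorem 2.4 shows that a convex program of small order solves this problem globally, for all initial conditions in $\mathsf X_0$ at once.

### 2.4 Comparison with methods that approximate the value function

We say that a function $g$ has a *corner* at $\bar x$ if there are a vector $e$ and a constant $\gamma>0$ such that

$$g(\bar x+se)+g(\bar x-se)-2g(\bar x)\le-\gamma s\qquad\text{for all small }s>0.$$

**Proposition 2.5.** *Suppose that (A1) holds and $J^\star$ has a corner at an interior point $\bar x$ of $\mathsf X_0$. There are $b,\kappa'>0$ such that, for each $r\ge1$, every polynomial $P$ of degree at most $r$ satisfies*

$$\max_{\mathsf X_0}|P-J^\star|\ge br^{-2},\qquad\langle\mu,|P-J^\star|\rangle\ge br^{-\kappa'}.$$

*If (A2) holds and $\bar x=F_\ell(\bar z)$ for an interior point $\bar z$ of $\mathsf Z$, then bounds of the same form hold for $Q_\ell^\star$ on $\mathsf Z$.*

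The gap in the polynomial restriction of (1) therefore decays at best algebraically. The same limit applies to any polynomial estimate of $Q_\ell^\star$, whether it comes from Watkins' algorithm, DQN or Bellman error minimization. The proposition concerns these estimates, and makes no claim about their greedy policies.

## 3 Example

Take $n=m=1$ and

$$F(x,u)=x+u,\qquad c(x,u)=q(x)+u^2,\qquad q(x)=x^2+4x^2(x-2)^2.$$

Conditions (A1)–(A3) hold with $\ell=1$. Denote the value function by $j$.

**The value function has a corner.** With all other states fixed, the total cost depends on $y=x(1)$ through

$$(y-x(0))^2+q(y)+(x(2)-y)^2.$$

The second derivative at $y=1$ is $4+q''(1)=-10$, so no optimal trajectory has $x(1)=1$.

The optimal successors of $x$ are the minimizers of $(y-x)^2+j(y)$. For $x=0$ the minimizer is $0$, and for large $x$ every minimizer exceeds $1$. If the minimizer were always unique, it would be continuous in $x$ and would take the value $1$. Hence some $\bar x$ has two optimal successors $y_1\ne y_2$.

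The functions $q(x)+(y_i-x)^2+j(y_i)$ dominate $j$ and touch it at $\bar x$ with different slopes, so $j$ has a corner there. On any box with $\bar x$ in its interior, (7) converges geometrically and the polynomial restriction of (1) does not.

**The block length cannot be reduced.** For $\ell_0\ge2$, consider $y(k+\ell_0)=y(k)+u(k)$, with the state as in (5) and cost

$$c(x,u)=u^2+\frac1{\ell_0}\sum_{i=1}^{\ell_0}q(x_i).$$

Conditions (A1)–(A3) hold with $\ell=\ell_0$. The problem consists of $\ell_0$ interleaved copies of the scalar one.

From $x=(0,\dots,0,y)$, the first $\ell_0-1$ optimal inputs are zero and $J^\star(x)=j(y)$. For $\ell<\ell_0$ this gives $Q^\star_\ell(x,0)=J^\star(x)=j(y)$. Any $Q$ with $J^\star-\varepsilon\le Q\le Q_\ell^\star+\varepsilon$ therefore satisfies

$$|Q((0,\dots,0,y),0)-j(y)|\le\varepsilon.$$

Near $y=\bar x$, no smooth $Q$ achieves $\varepsilon=0$, and a polynomial of degree $r$ has $\varepsilon\ge br^{-2}$.

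## 4 Conclusions

The variable $Q$ was introduced into the DPLP so that its constraints could be observed along trajectories. It also brings freedom that the Bellman equation does not have. For analytic systems and blocks that satisfy (R), the program admits a smooth $Q$, and a concave objective turns this into geometric convergence of both value and policy.

The results have limits. The constants depend on the system, and the size of the basis grows exponentially with $n+\ell m$. We have bounded the size of the convex program, but not the work needed to evaluate its objective or locate the centroid. Hard input constraints, noise and continuous time are not covered. It is open whether (A3) can be dropped from Proposition 2.1(ii) for generic costs.

## References

[1] E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.* 25, 1961.

[2] F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. *SIAM J. Optim.* 33, 2023.

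[3] P. Bernard. Smooth critical sub-solutions of the Hamilton–Jacobi equation. *Math. Res. Lett.* 14, 2007.

[4] E. Berthier, J. Carpentier, A. Rudi and F. Bach. Infinite-dimensional sums-of-squares for optimal control. arXiv:2110.07396.

[5] J.-P. Calvi and N. Levenberg. Uniform approximation by discrete least squares polynomials. *J. Approx. Theory* 152, 2008.

[6] P. Cannarsa and H. Frankowska. Local regularity of the value function in optimal control. *Systems Control Lett.* 62, 2013.

[7] D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Oper. Res.* 51, 2003.

[8] A. Fathi and A. Siconolfi. Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation. *Invent. Math.* 155, 2004.

[9] B. Grünbaum. Measures of symmetry for convex sets. *Proc. Sympos. Pure Math.* 7, 1963.

[10] H. Han and H. Yang. On the nonsmooth geometry and neural approximation of the optimal value function of infinite-horizon pendulum swing-up. arXiv:2312.17467.

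[11] M. Korda, D. Henrion and C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. arXiv:1609.02762.

[12] J.-B. Lasserre, D. Henrion, C. Prieur and E. Trélat. Nonlinear optimal control via occupation measures and LMI-relaxations. *SIAM J. Control Optim.* 47, 2008.

[13] B. Lincoln and A. Rantzer. Relaxing dynamic programming. *IEEE Trans. Automat. Control* 51, 2006.

[14] F. Lu, P. Mehta, S. Meyn and G. Neu. Sufficient exploration for convex Q-learning. arXiv:2210.09409.

[15] F. Lu and S. Meyn. Convex Q learning in a stochastic environment: extended version. arXiv:2309.05105.

[16] A. S. Manne. Linear programming and sequential decisions. *Management Sci.* 6, 1960.

[17] A. Martinelli, L. Pezzetti, N. Schmid, F. Dörfler and J. Lygeros. Bounded linear programs for data-driven optimal control via moment-matching. arXiv:2608.24709.

[18] P. G. Mehta and S. P. Meyn. Convex Q-learning, Part 1: Deterministic optimal control. arXiv:2008.03559.

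[19] A. Rudi, U. Marteau-Ferey and F. Bach. Finding global minima via kernel approximations. arXiv:2012.11978.

[20] E. B. Saff and V. Totik. Polynomial approximation of piecewise analytic functions. *J. London Math. Soc.* 39, 1989.

[21] C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

[22] J. Siciak. Extremal plurisubharmonic functions in $\mathbb C^n$. *Ann. Polon. Math.* 39, 1981.

[23] Y. Wang, B. O'Donoghue and S. Boyd. Approximate dynamic programming via iterated Bellman inequalities. *Internat. J. Robust Nonlinear Control* 25, 2015.

# Appendices

The letter $C$ denotes constants that may change from line to line. They never depend on $r$, $t$, $\tau$ or the data.

## A Regularity of the value function

**Lemma A.1.** *Under (A1), optimal inputs exist, $J^\star$ is continuous, and $\delta|x|^2\le J^\star(x)\le C|x|^2$ on each compact set. Optimal trajectories converge to zero, uniformly over compact sets of initial conditions.*

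*Proof.* The lower bound is immediate. A linear feedback that stabilizes the linearization gives $J^\star(x)\le C|x|^2$ near the origin.

Every trajectory of finite cost converges to zero. Follow a nearly optimal input from $x$ until the state is very small, and then switch to the linear feedback. The same finite input sequence can be used from all nearby initial states, so $J^\star$ is upper semicontinuous.

Next let $x^i\to x$, and take inputs with cost at most $J^\star(x^i)+1/i$. They are uniformly bounded by (A1), so every subsequence has a further subsequence that converges termwise. Fatou's lemma gives lower semicontinuity. Taking $x^i=x$ gives an optimal input.

The quadratic upper bound extends to compact sets by continuity. Sub-level sets of $J^\star$ are compact, and on each of them an optimal step satisfies

$$J^\star(x(k+1))\le J^\star(x(k))-\delta|x(k)|^2\le(1-\delta/C)J^\star(x(k)).\qquad\square$$

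It follows that $A_\ell$ is continuous, and that $\{(x,v):x\in E,\ A_\ell(x,v)\le b\}$ is compact for compact $E$. Since $J^\star\ge0$, any trajectory along which $A_1=0$ is optimal.

**Lemma A.2.** *The set $\mathcal R$ of regular states is open and contains the origin. The function $J^\star$ and the optimal feedback $\phi^\star$ are analytic on $\mathcal R$.*

*Proof.* Let $x$ be regular, with minimizer $u$. By compactness and uniqueness, all minimizers for nearby states are close to $u$. Near $(x,u)$ the function $Q^\star$ is analytic, with positive definite Hessian in $u$. The analytic implicit function theorem shows that the minimizer is unique and analytic near $x$. Thus $\mathcal R$ is open and $J^\star=Q^\star(\cdot,\phi^\star(\cdot))$ is analytic on it.

Since $Q^\star(0,u)\ge\delta|u|^2$ and $Q^\star(0,0)=0$, the origin is regular once $J^\star$ is known to be analytic near it. Choose a gain $\Gamma$ that stabilizes the linearization, and write $u(k)=\Gamma x(k)+w(k)$.

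Regard the state equation as an equation for a square-summable sequence $(x(1),x(2),\dots)$, given $x=x(0)$ and a square-summable sequence $w$. This equation is analytic near zero, because $F$ is analytic and vanishes at the origin. Its linearization is invertible by the choice of $\Gamma$. It therefore has a unique small solution, which is analytic in $(x,w)$. The resulting total cost $W(x,w)$ is analytic, since $c$ and $\nabla c$ vanish at the origin.

By (A1), $W(0,w)\ge\delta'\|w\|^2$ for some $\delta'>0$, so $\partial_w^2W(0,0)$ is invertible. For small $x$ there is thus a unique small critical point $w(x)$ of $W(x,\cdot)$, and it is analytic in $x$. An optimal trajectory from $x$ has norm $O(|x|)$ by Lemma A.1, so it is given by this critical point. Hence $J^\star(x)=W(x,w(x))$. $\square$

*Proof of Proposition 2.1.* Part (i) follows from the two lemmas.

For (ii), let $\mathcal S$ be the set of states that occur at some time $k\ge\ell$ on an optimal trajectory. Every optimal successor of a state in $\mathcal S$ is in $\mathcal S$. We claim:

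*If $y\in\mathcal S$ and all its optimal successors are regular, then $y$ is regular.*

This suffices. A non-regular state in $\mathcal S$ would otherwise be the start of an optimal trajectory consisting of non-regular states. That trajectory converges to zero, contradicting Lemma A.2.

To prove the claim, write $y=F_\ell(\bar x,\bar v)$ with $A_\ell(\bar x,\bar v)=0$. By (A2) there is an analytic map $v(\cdot)$ near $y$ with $v(y)=\bar v$ and $F_\ell(\bar x,v(y'))=y'$. The analytic function

$$g(y')=J^\star(\bar x)-c_\ell(\bar x,v(y'))$$

satisfies $g\le J^\star$ near $y$, with equality at $y$.

Let $u$ be any minimizer of $Q^\star(y,\cdot)$. By hypothesis $J^\star$ is analytic near $F(y,u)$. So $H(y',u')=Q^\star(y',u')-g(y')$ is analytic and non-negative near $(y,u)$, and it vanishes there. For $u'$ near $u$ the chain rule gives

$$\nabla Q^\star(y,u')=\Psi_y(u',p(u')),\qquad p(u')=\nabla J^\star(F(y,u')).\tag{10}$$

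Since $\nabla H(y,u)=0$, we obtain $\Psi_y(u,p(u))=(\nabla g(y),0)$. The right side does not depend on the choice of minimizer. By (A3), the minimizer is unique.

Suppose that $w^{\mathsf T}\nabla_u^2Q^\star(y,u)w=0$. The full Hessian $\nabla^2H(y,u)$ is positive semidefinite, so it annihilates $(0,w)$. Because $g$ does not depend on the input, this says that $\frac d{ds}\nabla Q^\star(y,u+sw)=0$ at $s=0$. By (10), the Jacobian of $\Psi_y$ annihilates $(w,\partial p(u)w)$. Condition (A3) gives $w=0$. Thus $\nabla_u^2Q^\star(y,u)>0$, and $y$ is regular. $\square$

## B Smooth and polynomial solutions

Let $\mathcal R_\ell$ be the set of states from which $x(0),\dots,x(\ell-1)$ are all regular under $\phi^\star$. It is open, and on it the optimal block $\phi_\ell(x)$ is unique and analytic.

For $x\in\mathcal R_\ell$, the function $A_\ell$ is analytic near $(x,\phi_\ell(x))$, and its Hessian in $v$ is positive definite there. Indeed, by (3) it locally dominates a positive multiple of $\sum_k|u(k)-\phi^\star(x(k))|^2$, and the map $v\mapsto(u(k)-\phi^\star(x(k)))_{k<\ell}$ has a triangular Jacobian with unit diagonal.

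*Proof of Theorem 2.2.* The set of optimal successors

$$K=\{F_\ell(z):z\in\mathsf Z,\ A_\ell(z)=0\}$$

is compact and contains the origin. By (R) it lies in $\mathcal R_\ell$. Choose $s>0$ so that the closed $2s$-neighborhood of $K$ lies in $\mathcal R_\ell$, and put

$$E_1=\{y\in\mathsf Y:\operatorname{dist}(y,K)\le2s\},\qquad E_0=\{y\in\mathsf Y:\operatorname{dist}(y,K)\ge s\}.$$

By compactness there is $\eta>0$ such that

$$A_\ell(z)\ge2\eta\qquad\text{whenever }z\in\mathsf Z\text{ and }F_\ell(z)\in E_0.\tag{11}$$

By the Weierstrass theorem there is a polynomial $J_0$ with

$$0<J^\star-J_0\le\eta\qquad\text{on }\mathsf Y.\tag{12}$$

Let $\chi$ be a $C^\infty$ function with values in $[0,1]$, equal to $1$ within distance $s$ of $K$ and to $0$ beyond distance $2s$. Set

$$J^\circ=\chi J^\star+(1-\chi)J_0.$$

This is $C^\infty$, since $J^\star$ is analytic near the support of $\chi$. It vanishes at the origin and is at most $J^\star$ on $\mathsf Y$.

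The difference $Q_\ell^\star-Q^\circ=[(1-\chi)(J^\star-J_0)]\circ F_\ell$ lies in $[0,\eta]$ on $\mathsf Z$, and it vanishes unless $F_\ell(z)\in E_0$. With (11) this proves (6). The remaining assertions follow from (4) and (6). $\square$

In particular, $J^\star$ is locally Lipschitz under (A1) alone. By Proposition 2.1(i), on any box it is the minimum over a compact set of a smooth function.

The proof of Proposition 2.3 uses four classical facts. Here $B$ is a fixed box.

**(P1)** *Markov's inequality.* A polynomial of degree $r$ satisfies $\max_B|\nabla P|\le Cr^2\max_B|P|$.

**(P2)** A polynomial of degree $r$ that is bounded by $1$ on a fixed real ball is bounded by $C^r$ on a fixed bounded complex set.

**(P3)** Let $\Omega$ be a complex neighborhood of $B$. If $g$ is holomorphic on $\Omega$ and real on $B$, and $t\ge1$, then some polynomial of degree at most $Ct$ is within $e^{-t}\sup_\Omega|g|$ of $g$ on $B$. The constant does not depend on $g$. This follows by truncating the Chebyshev expansion.

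**(P4)** *Bernstein–Walsh–Siciak theorem* [22]. If $g$ is real analytic near a compact subset $E$ of real Euclidean space, and $t\ge1$, then some polynomial of degree at most $Ct$ is within $e^{-t}$ of $g$ on $E$. The theorem applies because real compact sets are polynomially convex.

**Lemma B.1.** *Let $g$ be real analytic near a compact set $E\subset B$. There is $L_0\ge1$ such that, for each complex neighborhood $\Omega$ of $B$ and each $L>0$, there is $\Lambda$ with the following property. Suppose that $t\ge1$, and that $\omega$ is holomorphic on $\Omega$ and real on $B$, with*

$$|\omega|\le e^{Lt}\ \text{ on }\Omega,\qquad|\omega|\le1\ \text{ on }B,\qquad|\omega|\le e^{-L_0t}\ \text{ on }B\setminus E.$$

*Then some polynomial of degree at most $\Lambda t$ is within $2e^{-t}$ of $\omega g\mathbf 1_E$ on $B$.*

*Proof.* We may assume that $E$ is non-empty. Apply (P4) on a compact neighborhood of $E$ to obtain $P_g$, of degree $O(t)$, within $e^{-t}$ of $g$. By (P2) there is $L_0$, depending only on $g$, $E$ and $B$, such that $|P_g|\le e^{(L_0-1)t}$ on $B$. Hence $|\omega P_g-\omega g\mathbf 1_E|\le e^{-t}$, both on $E$ and on $B\setminus E$.

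By (P3) there is $P_\omega$, of degree $O((L+L_0)t)$, within $e^{-L_0t}$ of $\omega$ on $B$. The product $P_\omega P_g$ is the required polynomial. $\square$

*Proof of Proposition 2.3.* Keep $K,E_0,E_1,\eta,J_0$ from the proof of Theorem 2.2, and write $J_1=J^\star$.

*Step 1: local sums of squares.* For a small $\eta'>0$ put

$$G_1=\{z\in\mathsf Z:A_\ell(z)\le2\eta'\},\qquad G_0=\{z\in\mathsf Z:A_\ell(z)\ge\eta'\}.$$

For $i,j,k\in\{0,1\}$ define

$$b_{ij}(z)=c_\ell(z)+J_j(F_\ell(z))-J_i(x),\qquad E_{ijk}=\{z\in G_k:x\in E_i,\ F_\ell(z)\in E_j\}.$$

The function $b_{ij}$ is analytic near the compact set $E_{ijk}$, because $J^\star$ is evaluated only near $E_1$. We claim that $b_{ij}=|g_{ijk}|^2$ near $E_{ijk}$ for some analytic vector-valued function $g_{ijk}$.

In seven of the eight cases $b_{ij}$ is strictly positive on $E_{ijk}$, and we take its square root:

- If $j=0$, then $b_{i0}\ge A_\ell-\eta\ge\eta$, by (11) and (12).
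- If $(i,j)=(0,1)$, then $b_{01}=A_\ell+(J^\star-J_0)(x)>0$.
- If $(i,j,k)=(1,1,0)$, then $b_{11}=A_\ell\ge\eta'$.

On $E_{111}$, put $w=v-\phi_\ell(x)$. By compactness, $|w|$ is uniformly small when $\eta'$ is small. Taylor's formula then gives

$$b_{11}=w^{\mathsf T}S(z)w,\qquad S(z)=\int_0^1(1-\lambda)\nabla_v^2A_\ell(x,\phi_\ell(x)+\lambda w)\,d\lambda,$$

with $S$ analytic and positive definite. Take $g_{111}=S^{1/2}w$.

Each function $g_{ijk}\mathbf 1_{E_{ijk}}$ vanishes at $z=0$, because the origin lies only in $E_{111}$ and $w=0$ there.

*Step 2: cutoffs.* For an integer $t\ge1$ and $p\in(0,1)$, define

$$\chi_1(p)=\sum_{\nu>t}\binom{2t}{\nu}p^\nu(1-p)^{2t-\nu},\qquad\chi_0(p)=\sum_{\nu\le t}\binom{2t}{\nu}p^\nu(1-p)^{2t-\nu}.$$

These sum to one. If $p\le\beta$ then $\chi_1(p)\le(4\beta)^t$, and if $p\ge1-\beta$ then $\chi_0(p)\le(4\beta)^t$.

Let $L_0$ be the largest of the constants given by Lemma B.1 for the components of $g_{ijk}$ on $E_{ijk}\subset\mathsf Z$ and for $J^\star-J_0$ on $E_1\subset\mathsf Y$. Fix $\beta>0$ with $4\beta\le e^{-2L_0}$. By the Weierstrass theorem there are polynomials $p:\mathsf Y\to(0,1)$ and $p':\mathsf Z\to(0,1)$, independent of $t$, such that

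$$p\le\beta\text{ off }E_1,\qquad p\ge1-\beta\text{ off }E_0,\qquad p'\le\beta\text{ off }G_1,\qquad p'\ge1-\beta\text{ off }G_0.$$

Define the continuous functions

$$J^t=\chi_1(p)J^\star+\chi_0(p)J_0,\qquad Q^t=c_\ell+J^t\circ F_\ell.$$

The argument that gave (6) now gives

$$Q^t\ge J^\star+\tfrac12A_\ell-\eta e^{-2t}\ \text{ on }\mathsf Z,\qquad|J^t-J^\star|\le\eta e^{-2t}\ \text{ on }\mathsf Y\setminus E_0.\tag{13}$$

*Step 3: approximation of $Q^t-J^t$.* We have the identity

$$Q^t(z)-J^t(x)=\sum_{i,j,k}\chi_i(p(x))\,\chi_j(p(F_\ell(z)))\,\chi_k(p'(z))\,b_{ij}(z).$$

Expand the three binomial sums. The weight of the $(i,j,k)$ term becomes a sum of at most $(t+1)^3$ squares $\omega^2$. Each $\omega$ is a constant of size at most $8^t$ times a product of $6t$ square roots, taken from those of $p$, $p\circ F_\ell$, $p'$ and their complements to one.

These six square roots are holomorphic and bounded on a complex neighborhood $\Omega$ of $\mathsf Z$ that does not depend on $t$. So $|\omega|\le e^{Lt}$ on $\Omega$ for a fixed $L$. Also $|\omega|\le1$ on $\mathsf Z$, and $|\omega|\le(4\beta)^{t/2}\le e^{-L_0t}$ off $E_{ijk}$.

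The functions $b_{ij}$ are bounded on $\mathsf Z$. Hence $Q^t-J^t$ is within $Ce^{-2t}$ of the sum of all the terms $|\omega g_{ijk}\mathbf 1_{E_{ijk}}|^2$. Approximate each component of $\omega g_{ijk}\mathbf 1_{E_{ijk}}$ using Lemma B.1. Remove the constant term of each approximation, which is at most $2e^{-t}$ by Step 1.

This yields a sum of squares $\sigma$ of polynomials of degree at most $\Lambda t$, without constant terms, such that

$$|\sigma-(Q^t-J^t)|\le Ct^3e^{-t}\qquad\text{on }\mathsf Z.$$

*Step 4: approximation of $J^t$.* Write $J^t=J_0+\chi_1(p)(J^\star-J_0)$ and apply Lemma B.1 on $\mathsf Y$ with $\omega=\chi_1(p)$. After enlarging $\Lambda$, we obtain a polynomial $P$ of degree at most $\Lambda t$ that is within $Ce^{-t}$ of $J^t$.

The polynomial $P$ is bounded on $\mathsf Y$ independently of $t$, so its second derivatives are at most $Ct^4$ by (P1). By (13), $|P(y)|\le C(|y|^2+e^{-t})$ on a fixed ball about the origin. Taking $y=0$ and $|y|=e^{-t/2}$ gives $|P(0)|+|\nabla P(0)|\le Ct^4e^{-t/2}$. Let $J$ be $P$ with its constant and linear terms removed, so that $|J-J^t|\le Ct^4e^{-t/2}$ on $\mathsf Y$.

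Finally take $t=\lfloor r/\Lambda\rfloor$. The pair $(J,J+\sigma)$ defines a parameter $\theta^\circ$ of order $r$. It is within $Ct^4e^{-t/2}$ of $(J^t,Q^t)$, whose temporal difference is zero. The proposition follows from (13). $\square$

## C Convergence of convex Q-learning

We need two elementary estimates.

**Lemma C.1.** *Let $B\subset\mathbb R^k$ be a box, let $L\ge1$, and let $g$ be a function on $B$.*

*(i) If $g$ is $L$-Lipschitz and $|g|\le L$, then $(\max_B|g|)^{k+1}\le CL^k\int_B|g|$.*

*(ii) Suppose that $g(0)=0$ and $\nabla g(0)=0$, and that $g$ has third derivatives bounded by $L$ on a ball in $B$ of radius $\rho_0$ about the origin. If $g\le\alpha$ on $B$, where $0<\alpha\le\rho_0^3$, then $g(z)\le CL\alpha^{1/3}|z|^2$ on $B$.*

*Proof.* For (i), let $b=\max_B|g|$. Then $|g|\ge b/2$ within distance $b/(2L)\le\frac12$ of a maximizer. That part of $B$ has volume at least $(b/L)^k/C$.

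For (ii), put $\rho=\alpha^{1/3}$. If $|z|\ge\rho$, then $g(z)\le\rho^3\le\rho|z|^2$. Taylor's formula on the sphere $|z|=\rho$ shows that $\nabla^2g(0)\le CL\rho I$. A second use of Taylor's formula gives the bound for $|z|\le\rho$. $\square$

*Proof of Theorem 2.4.* Take $a\le1$, and no larger than the constant in Proposition 2.3. Take $r_0\ge2$, so that constant factors can be absorbed into $r^C$. The exponent $\kappa$ is chosen last. It is taken large enough that the finitely many quantities of the form $r^C\tau^{b}$ with $b>0$ that appear below are as small as required.

*Step 1: from the data to all of $\mathsf Z$.* Let $\theta\in\Theta$. The bound on the coefficients gives $|J^\theta|\le r^C$ on $\mathsf Y$. By (P2), the function $c_\ell+J^\theta\circ F_\ell$ is bounded by $e^{Cr}$ on a fixed complex neighborhood of $\mathsf Z$. By (P3), it is within $e^{-r}\le\tau$ of a polynomial of degree at most $Cr$ on $\mathsf Z$.

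Thus $|\mathcal D^\theta-R|\le\tau$ on $\mathsf Z$ for a polynomial $R$ of degree at most $Cr$, and $|R(z_k)|\le2\tau$ for each $k$. By (P1),

$$\max_{\mathsf Z}|R|\le2\tau+Cr^2h\max_{\mathsf Z}|R|.$$

Reduce $a$ so that $Cr^2h\le\frac12$. Then $|\mathcal D^\theta|\le5\tau$ on $\mathsf Z$.

It follows that $|Q^\theta|\le r^C$ on $\mathsf Z$. Since $M\ge0$ and $\int_{\mathsf Z}\psi\psi^{\mathsf T}>0$, this bounds $M$. So $\Theta$ is compact.

By (P1), the derivatives of $Q^\theta$ and $\mathcal D^\theta$ up to order three are at most $r^C$ on $\mathsf Z$. Both functions vanish at the origin together with their gradients. Lemma C.1(ii), applied to $\pm\mathcal D^\theta$, gives

$$|\mathcal D^\theta|\le\varepsilon_1c_\ell\quad\text{on }\mathsf Z,\qquad\varepsilon_1=r^C\tau^{1/3}.$$

*Step 2: upper bound.* Let $x\in\mathsf X_0$, and let $z^i=(x^i,v^i)$, $i\ge0$, be the successive blocks of an optimal trajectory from $x$. They lie in $\mathsf Z$ by (4), so

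$$J^\theta(x^i)\le Q^\theta(z^i)\le(1+\varepsilon_1)c_\ell(z^i)+J^\theta(x^{i+1}).$$

Iterating, and using $J^\theta(x^i)\to0$, we obtain

$$\underline Q^\theta(x)\le(1+\varepsilon_1)J^\star(x),\qquad x\in\mathsf X_0,\ \theta\in\Theta.\tag{14}$$

*Step 3: lower bound.* Let $\theta^\circ$ be given by Proposition 2.3. The Chebyshev coefficients of $J^{\theta^\circ}$ are at most $2^n\max_{\mathsf Y}|J^{\theta^\circ}|$, which is at most $r$ for large $r$. Hence $\theta^\circ\in\Theta$.

Its objective value is at least $\langle\mu,J^\star\rangle-\tau$. By (14), the optimal value is at most $(1+\varepsilon_1)\langle\mu,J^\star\rangle$. For large $\kappa$ we have $\tau+\varepsilon_1\langle\mu,J^\star\rangle\le\tau^{1/4}$, so $\theta^\circ\in\Theta^*$. The set $\Theta^*$ is convex and compact because the objective is concave and continuous.

Now let $\theta\in\Theta^*$. The function $g=(1+\varepsilon_1)J^\star-\underline Q^\theta$ is non-negative on $\mathsf X_0$, and $\langle\mu,g\rangle\le2\tau^{1/4}$. Its maximum and its Lipschitz constant are at most $r^C$. Lemma C.1(i) gives

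$$0\le g\le r^C\tau^{1/(4(n+1))}\qquad\text{on }\mathsf X_0.\tag{15}$$

For large $\kappa$ this proves part (i).

*Step 4: the policy.* The right side of (15) is an upper bound for $J^\star(x)-Q^\theta(z)$ on $\mathsf X_0\times\mathsf V$. The functions $J^\star$ and $A_\ell$ are analytic near the origin, where they vanish with their gradients. Apply Lemma C.1(ii) to $J^\star-Q^\theta$ and to $J^\star+\frac12A_\ell-Q^{\theta^\circ}$. With $\varepsilon_2=r^C\tau^{1/(12(n+1))}$, we obtain on $\mathsf X_0\times\mathsf V$,

$$Q^\theta\ge J^\star-\varepsilon_2|z|^2\quad(\theta\in\Theta^*),\qquad\quad Q^{\theta^\circ}\ge J^\star+\tfrac12A_\ell-\varepsilon_2|z|^2.$$

By (8), $\hat\theta=(d\,\theta'+\theta^\circ)/(d+1)$ for some $\theta'\in\Theta^*$. Since $Q^\theta$ is linear in $\theta$,

$$Q^{\hat\theta}(z)\ge J^\star(x)+\frac{A_\ell(z)}{2(d+1)}-\varepsilon_2|z|^2.\tag{16}$$

Let $x\in\mathsf X_0$, let $v$ minimize $Q^{\hat\theta}(x,\cdot)$ over $\mathsf V$, and let $u$ be the first input of $v$. Combine (14) and (16), using $d\le r^C$ and $\delta|z|^2\le c_\ell(z)\le J^\star(x)+A_\ell(z)$. This gives

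$$A_\ell(z)\le2(d+1)\bigl(\varepsilon_1J^\star(x)+\varepsilon_2|z|^2\bigr)\le\varepsilon_3\bigl(J^\star(x)+A_\ell(z)\bigr),\qquad\varepsilon_3=r^C\tau^{1/(12(n+1))}.$$

For large $\kappa$ we have $\varepsilon_3\le\frac12$. By (3), Lemma A.1 and (A1),

$$A_1(x,u)\le A_\ell(z)\le2\varepsilon_3J^\star(x)\le C\varepsilon_3\,c(x,u).$$

For large $\kappa$ we also have $C\varepsilon_3\le\varepsilon/2\le\varepsilon/(1+\varepsilon)$, and (9) follows.

Inequality (9) shows that the sub-level sets contained in $\mathsf X_0$ are invariant. Summing it along the closed-loop trajectory gives the bound on the total cost. On $\mathsf X_0$ we have $c(x,u)\ge J^\star(x)/C$, so $J^\star$ contracts by a fixed factor at each step. Exponential convergence follows from $J^\star(x)\ge\delta|x|^2$. $\square$

*Proof of Proposition 2.5.* Let $\alpha=\max_{\mathsf X_0}|P-J^\star|$. For the first bound we may assume $\alpha\le1$, so that $P$ is bounded independently of $r$. Bernstein's inequality for derivatives at interior points of an interval gives $|\frac{d^2}{ds^2}P(\bar x+se)|\le Cr^2$ for $s$ in a fixed neighborhood of zero. Comparing the second differences of $P$ and $J^\star$ gives

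$$\gamma s\le4\alpha+Cr^2s^2\qquad\text{for small }s>0.$$

Enlarge $C$ if necessary and take $s=\gamma/(2Cr^2)$. This gives $\alpha\ge\gamma^2/(16Cr^2)$.

For the second bound we may assume $\langle\mu,|P-J^\star|\rangle\le1$. Lemma C.1(i) and (P1), applied to $P$ scaled to have maximum modulus one, give $\max_{\mathsf X_0}|P|\le Cr^{2n}$. So the maximum modulus and the Lipschitz constant of $P-J^\star$ are at most $Cr^{2n+2}$. A further use of Lemma C.1(i) converts the first bound into the second.

Under (A2), choose $e'$ with $\partial F_\ell(\bar z)e'=e$. Then $F_\ell(\bar z\pm se')=\bar x\pm se+O(s^2)$. Since $J^\star$ is locally Lipschitz and $c_\ell$ is smooth, $Q_\ell^\star$ is Lipschitz on $\mathsf Z$ and has a corner at $\bar z$. The same argument applies to it. $\square$
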